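# Polynomial, time-invariant regulation of nonholonomic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every completely nonholonomic kinematic model on $\mathbb R^n$ with polynomial coefficients can be regulated to any prescribed point by a *polynomial, time-invariant* state feedback. The point is Lyapunov stable and attracts, at an *algebraic rate*, all initial conditions outside a closed set of measure zero. For real-analytic models with bounded degree of nonholonomy, the same is achieved by a real-analytic feedback. For systems in chained form of any dimension we give the polynomial controller in closed form, with one exponent to be taken large enough. We also show that no smooth time-invariant feedback gives faster than algebraic convergence on a set of positive measure.

## 1. Introduction

Brockett's condition [2] excludes asymptotic stabilization of a nonholonomic kinematic model by smooth, time-invariant feedback. Most designs therefore use time-varying [3], discontinuous [4, 7] or switching [5] laws. Recent work continues in these directions, with oscillating inputs in [8] and feedback that is non-Lipschitz in the original coordinates in [9].

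An alternative is to keep a smooth static law and give up a negligible set of initial conditions. Yi, Ortega and Zhang [1] do so by energy pumping-and-damping. Their general result [1, Proposition 1] assumes that a matching equation has been solved and that a detectability-like condition holds. For the nonholonomic integrator they obtain a polynomial controller that gives Lyapunov stability, and convergence outside a nowhere dense set of measure zero. For chained systems with $n\ge4$ their result is only local, and it allows convergence to an undesired invariant set.

The closest general result is due to Rifford [6]. Using stratified semiconcave control-Lyapunov functions, he proved that globally asymptotically controllable driftless systems admit almost globally stabilizing feedbacks of class $C^\infty$. Existence of a smooth controller is therefore known. This does not yield an analytic one. A smooth design may slow the flow to a halt on a piece of a hypersurface, whereas an analytic feedback that does so also vanishes on the continuation of that piece. Approximation does not help directly, because Lyapunov stability rests on a non-strict inequality.

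This leads to the following problem.

- Given a completely nonholonomic polynomial (or real-analytic) model, find a *polynomial* (or real-analytic) time-invariant feedback that renders a given point Lyapunov stable and almost globally attractive, with a guaranteed rate.

We solve it for all polynomial models, and for all analytic ones with bounded degree of nonholonomy. No matching, detectability, homogeneity or equiregularity assumption is made. As far as we know, the result is new.

The proof uses several existing ideas. The singular coordinates are those of Astolfi [4], and the two-phase maneuver is familiar from switching designs [5]. Large exponents are used as in the navigation functions of [16]. The controllability of the linearization along a generic trajectory goes back to Coron [3] and Sontag [12]. Almost global convergence follows from a version of Rantzer's divergence criterion [10], which was used for the numerical search of controllers in [11]. The divergence is assigned by a differential operator, in the spirit of Gromov's algebraic solvability [13]; see [14] for a hypoelliptic approach.

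Section 2 states the main result. Section 3 treats the chained form, which serves as the local model for the general proof in Section 4. Section 5 contains concluding remarks.

**Notation.** Vector fields act on functions as derivations. The constants $c,C>0$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. For $v\in\mathbb R^m$ we write $v=\operatorname{col}(v_1,\bar v)$, and $e_1=\operatorname{col}(1,0,\dots,0)$. A *null set* has zero Lebesgue measure. We put $\Sigma=\{x\in\mathbb R^n: x_1=0\}$.

## 2. Regulation of Nonholonomic Systems via Polynomial Feedback

Consider the system
$$\dot x=S(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad m<n,\tag{1}$$
where $S$ has rank $m$ everywhere. Denote its columns by $X_1,\dots,X_m$.

**Assumption 1.** $S$ is real-analytic and, for some $r$, the Lie brackets of the $X_i$ of length at most $r$ span $\mathbb R^n$ at every point.

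In particular $m\ge2$. Every completely nonholonomic polynomial system satisfies the assumption. Indeed, the sets where the brackets of length at most $j$ fail to span form a decreasing sequence of algebraic sets. This sequence is stationary and has empty intersection.

**Proposition 1.** *Let (1) satisfy Assumption 1 and fix $x_\star\in\mathbb R^n$. There is a real-analytic feedback $u:\mathbb R^n\to\mathbb R^m$, which is polynomial if $S$ is polynomial, such that the following hold for some $C,\delta,\theta>0$ and some closed null set $\mathcal I$.*

**P1.** *If $|x(0)-x_\star|<\delta$, the solution exists for all $t\ge0$ and $|x(t)-x_\star|\le C|x(0)-x_\star|^\theta$.*

**P2.** *If $x(0)\notin\mathcal I$, the solution exists for all $t\ge0$ and $|x(t)-x_\star|=O(t^{-\theta})$ as $t\to\infty$.*

The proof is given in Section 4. Being closed and null, $\mathcal I$ is nowhere dense, as required in [1]. The algebraic character of the rate cannot be improved, as shown by the next lemma, proved in Appendix A.

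**Lemma 1.** *For any smooth time-invariant feedback in (1) and any $\gamma>n$, the initial conditions for which $|x(t)-x_\star|=O(t^{-\gamma})$ form a null set.*

**Remark 1.** The second objective of [1] is $H_\ell(x_\ell(t))\to\beta_\ell$ and $x_0(t)\to0$, for a partition $x=\operatorname{col}(x_\ell,x_0)$ and an energy function $H_\ell$. Proposition 1 achieves it almost globally if $x_\star$ is chosen in that target set. Stability is then guaranteed for the chosen point; we do not claim it for the whole set.

**Remark 2.** The constant implicit in P2 depends on $x(0)$. Solutions that start in $\mathcal I$, far from $x_\star$, may be unbounded. Dividing $u$ by $1+|u|^2+|Su|^2$ gives a bounded analytic feedback that retains P1 and P2 and has no finite escape times.

## 3. Nonholonomic Systems in Chained Form

We start with the auxiliary system
$$\dot x_1=x_1v_1,\qquad \dot y=-Wy\,v_1+B\bar v,\qquad y\in\mathbb R^{n-1},\tag{2}$$
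where $W$ is diagonal with entries at least $1$ and $(W,B)$ is controllable. Choose $K$ such that $W+BK$ is Hurwitz. Let $Q$ be a strict quadratic Lyapunov function for this matrix, scaled so that $Q(y)\ge3|y|^2$. Define
$$\Phi_1=1+Q(y),\qquad \Phi_2=4+|y|^2,\qquad \gamma_j=\frac1{\Phi_j}\begin{bmatrix}y^\top W\nabla\Phi_j\\-B^\top\nabla\Phi_j\end{bmatrix},\qquad R=3+8\|B\|.$$
Along (2) we have $\frac d{dt}\log\Phi_j=-\gamma_j^\top v$. We will use three facts.

**F1.** Both $\gamma_j$ are bounded and vanish only at $y=0$. Moreover, $\gamma_1(y)\ne\eta e_1$ for all $y$ and all $\eta>0$.

**F2.** If $Q(y)\le1$, then $\Phi_2\ge2\Phi_1$.

**F3.** If $|y|\ge R$, then $\Phi_1\ge2\Phi_2$, the first entry of $\gamma_2$ is at least $1$, and $|\bar\gamma_2|\le1/4$.

For F1, take $v=\operatorname{col}(-1,Ky)$. Then $\gamma_1^\top v\ge0$, strictly if $y\ne0$, while $e_1^\top v<0$. The first entry of $\gamma_2$ is $2y^\top Wy/\Phi_2$, which is positive for $y\neq0$. The other claims follow directly from the definitions. We call the compact set
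$$\mathcal M=\{y: Q(y)\ge1,\ |y|\le R\}$$
the *shell*.

Now consider the chained system
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_i=x_{i-1}u_1\quad(3\le i\le n).\tag{3}$$
The functions
$$z_\nu=\sum_{l=0}^{\nu-1}(-1)^l\frac{(\nu-1)!}{(\nu-1-l)!}\,x_1^{\nu-1-l}x_{2+l},\qquad 1\le\nu\le n-1,$$
form global coordinates together with $x_1$, and they satisfy $\dot z_\nu=x_1^{\nu-1}u_2$. Off $\Sigma$, put $y_\nu=z_\nu/x_1^\nu$ and $u=x_1v$. This gives (2) with the controllable pair $W=\operatorname{diag}(1,\dots,n-1)$, $B=\operatorname{col}(1,\dots,1)$. Let $\varrho(x)=\max\{|x_1|,|z_\nu|^{1/\nu}: 1\le \nu\le n-1\}$.

**Proposition 2.** *Consider (3) with $n\ge3$ and the control law*
$$u=x_1^{\alpha+1}(\Phi_1\Phi_2)^{L+1}\,v(y),\qquad v(y)=\sum_{j=1}^2\Phi_j^{-L}(L\gamma_j-2e_1),\tag{4}$$
*where $\alpha=2(n-1)(L+2)$. For every sufficiently large integer $L$ the following hold.*

**S1.** *The control is a polynomial in $x$. Off $\Sigma$ it is a damping injection $u=-\mu(x)S^\top\nabla H$, with $\mu>0$ and the rational energy $H=x_1^2/(\Phi_1^{-L}+\Phi_2^{-L})$.*

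**S2.** *Every solution satisfies $\varrho(x(t))\le C\varrho(x(0))$ for all $t\ge0$.*

**S3.** *For all initial conditions outside a closed null set, $|x(t)|=O(t^{-1/\alpha})$.*

*Proof.* The vector $(\Phi_1\Phi_2)^{L+1}v$ is a polynomial in $y$ of degree at most $2L+4$, and $x_1^{n-1}y$ is a polynomial in $x$. Thus $u$ is polynomial and vanishes on $\Sigma$. For an arbitrary input $u$ one has $\frac d{dt}H^{-1}=x_1^{-3}v(y)^\top u$. This proves S1.

Off $\Sigma$, the closed loop has the same oriented orbits as (2) with $v=v(y)$. For large $L$, facts F1–F3 give:

(a) $v_1>0$ and $|v_2|\le v_1$ when $|y|\ge R$;

(b) $v\ne0$ when $Q\le1$, and $\gamma_1^\top v>0$ when $Q=1$;

(c) on $\mathcal M$,
$$\operatorname{div}_y(-Wyv_1+Bv_2)=\sum_j\Phi_j^{-L}\big(L^2|\gamma_j|^2+O(L)\big)>0.$$

By (a), $|x_1|$ increases and $|y|$ strictly decreases while $|y|\ge R$. Hence every orbit off $\Sigma$ reaches $\{|y|\le R\}$ and stays there. Write $\varrho_0=\varrho(x(0))$. During the first phase $|dz_\nu/dx_1|\le|x_1|^{\nu-1}$, so $|z_\nu|\le\varrho_0^\nu+|x_1|^\nu$. If $|x_1|\ge\varrho_0$, this forces $|y|\le2\sqrt{n-1}<R$. Therefore $\varrho\le2\varrho_0$ throughout that phase. Afterwards $\varrho^2\asymp H$, and $H$ does not increase. This proves S2.

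By (b), the set $\{Q<1\}$ is forward invariant, and on it $\dot H\le-cH^{1+\alpha/2}$. The solutions that enter it thus have the rate stated in S3, and their initial conditions form an open set.

Any other orbit off $\Sigma$ eventually stays in $\mathcal M$. The points whose forward orbits stay in $\mathcal M$ form a forward invariant set of finite volume, on which the flow expands volume uniformly by (c). This set is therefore null, and so are its preimages under the flow. ∎

**Remark 3.** System (3) is invariant under translations of $x_1$. Replacing $x_1$ by $x_1-\sqrt{2\beta_\ell}$ throughout the design gives almost global convergence to the energy level considered in [1, Proposition 3], in every dimension. The energy $H$ is singular on $\Sigma$, so (4) lies outside the class of designs in [1, Proposition 1].

## 4. General Nonholonomic Systems

We now prove Proposition 1, with $x_\star=0$. Near the origin we imitate the controller of Section 3. We then make the divergence of the field positive almost everywhere, using a correction that is small relative to the gradient of the local energy, so that stability is preserved.

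The two cases are treated together. In the analytic case, *regular* means real-analytic. In the polynomial case, it means a quotient of polynomials whose denominator has no real zero on the set considered, which is $\mathbb R^n$ unless stated otherwise. Such quotients and their derivatives grow at most polynomially at infinity, since they are continuous and semialgebraic.

### 4.1. Two preliminary lemmas

After a linear change of coordinates, the function $a=X_1x_1$ satisfies $a(0)=1$. For $2\le i\le m$ put $Y_i=aX_i-(X_ix_1)X_1$, and let
$$V=\frac{X_1}{a}+\sum_{i\ge2}c_i(x_1)Y_i,$$
with polynomials $c_i$ to be chosen. Then $Vx_1=1$ and $Y_ix_1=0$. Near the origin, let $z^0$ solve $Vz^0=0$ with $z^0=(x_2,\dots,x_n)$ on $\Sigma$. Write $Y_iz^0=\beta_i(x_1,z^0)$. The following lemma is proved in Appendix B.

**Lemma 2.** *The polynomials $c_i$ can be chosen so that the vectors $\partial_{x_1}^l\beta_i(0,0)$, with $l\ge0$ and $i\ge2$, span $\mathbb R^{n-1}$.*

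Make a linear change of $z^0$ so that, for each $j$, the vectors with $l\le j$ span the coordinate subspace indexed by $\{\nu:d_\nu\le j\}$, for suitable integers $d_\nu\ge0$. Then
$$\beta_{i\nu}(x_1,0)=B_{\nu i}x_1^{d_\nu}+O(x_1^{d_\nu+1}),$$
and the rows of $B$ that share a value of $d_\nu$ are linearly independent. Set
$$d=\max_\nu d_\nu,\qquad k=2d+2,\qquad s=k+d,\qquad W=\operatorname{diag}(k+d_\nu).$$
By the Hautus test, $(W,B)$ is controllable. Let $Q,\Phi_j,\gamma_j,R,\mathcal M$ be the associated objects of Section 3.

Define $Z_1=x_1V$ and $Z_i=x_1^kY_i$ for $i\ge2$, and write $Zh=\operatorname{col}(Z_1h,\dots,Z_mh)$. With $y^0_\nu=z^0_\nu/x_1^{k+d_\nu}$, Taylor's formula and $k>d$ give
$$Z_1y^0=-Wy^0,\qquad Z_iy^0=B_i+x_1\big(p_i(x)+P_i(x)y^0\big)\quad(i\ge2).\tag{5}$$
Here $B_i$ is the corresponding column of $B$, and $p_i,P_i$ are smooth near the origin. Thus the system is locally a perturbation of (2).

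The second lemma shows that the constraint does not restrict the divergence.

**Lemma 3.** *There is a linear differential operator $\mathcal P$, of order at most $r-1$ and with regular coefficients, such that $\operatorname{div}(S\,\mathcal PF)=\operatorname{div}F$ for every smooth vector field $F$.*

*Proof.* Let $X_I$ run over the brackets of length at most $r$. The matrix $\sum_IX_IX_I^\top$ has a regular inverse. Hence $F=\sum_Ib_IX_I$, where each $b_I$ is linear in $F$ with regular coefficients. For any fields $X,Y$ and any function $b$,
$$\operatorname{div}\big(b[X,Y]\big)=\operatorname{div}\big(\operatorname{div}(bY)X-\operatorname{div}(bX)Y\big),$$
as integration against a test function shows. Each use of this identity shortens a bracket and costs one derivative. After at most $r-1$ rounds only multiples of the $X_i$ remain. ∎

### 4.2. The design near the origin

Let $p=2s+8$, let $z$ be the Taylor polynomial of $z^0$ of degree $p$, and put $y_\nu=z_\nu/x_1^{k+d_\nu}$. For $j=1,2$ define
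$$\tilde\Phi_j=\Phi_j(y)+\frac{|x|^{2p}}{x_1^{2s}},\qquad D_j=x_1^{2s}\tilde\Phi_j,\qquad w_j=\big(x_1^2\tilde\Phi_j^L\big)^{-N}=\frac{x_1^{2N(sL-1)}}{D_j^{NL}}.$$
Each $D_j$ is a polynomial with $D_j\ge|x|^{2p}$. The integer $L$ is fixed so that $\eta=2/L$ satisfies
$$\eta\le\tfrac14,\qquad \eta<\min_{\mathcal M}|\gamma_j|\quad(j=1,2),\tag{6}$$
and $N$ is chosen below. Note that $w_j/x_1^4$ is regular off the origin.

Fix an even integer $q\ge k+r+2$ and put $M=2q-3$. Let $A=a^2\omega$, where $\omega$ is a positive regular function. For $\lambda\in(0,1]$ and an affine function $\ell$ with coefficients in $[-1,1]$, set
$$w=x_1^2+\lambda A\,(w_1+w_2+x_1^4\ell),\qquad f_0=A^M\sum_{i=1}^m(Z_iw)Z_i.\tag{7}$$
The factor $a^2$ cancels the pole of $V$. Hence $f_0=Su_0$, where $u_0$ is a regular map divided by a power of $D_1D_2$. The function $1/w$ plays the role of $H$.

**Lemma 4.** *There is an integer $N$, with $2N>\operatorname{tr}W+1$, such that the following hold for every $\omega$.*

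**L1.** *There is a ball $\mathcal B$ centered at the origin, independent of $\lambda$ and $\ell$, such that $w\ge x_1^2/2$ and $\operatorname{div}f_0\ge cw$ on $\mathcal B\setminus\Sigma$. The integral of $\operatorname{div}f_0$ over each half of $\mathcal B\setminus\Sigma$ is infinite.*

**L2.** *Fix $\lambda$ and $\ell$. Let $f=f_0+g$, where $g$ is smooth on $\mathbb R^n$ and, near the origin and off $\Sigma$,*
$$g=\sum_ig_iZ_i,\qquad |g_i|\le C|x|\min\{1,|Zw|\}.\tag{8}$$
*Let $\mu$ be smooth, positive off the origin, and bounded below near the origin by $c|x|^\sigma$ for some $\sigma$. Suppose that $\mu f$ extends smoothly to $\mathbb R^n$. Then $\dot x=\mu f$ satisfies P1. Moreover, there are $\theta>0$ and an open set $\mathcal T$ such that solutions starting in $\mathcal T$ are $O(t^{-\theta})$, and the initial conditions whose solutions tend to the origin without meeting $\mathcal T$ form a null set.*

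*Proof.* All estimates are made near the origin and off $\Sigma$. Write $\operatorname{div}f_0=A^M\mathcal Lw$, where
$$\mathcal L=\sum_i\big(Z_i^2+A^{-M}\operatorname{div}(A^MZ_i)\,Z_i\big).$$
The coefficient of $Z_i$ is $1+O(x_1)$ for $i=1$, and $O(x_1)$ otherwise. Therefore
$$Z(x_1^2)=2x_1^2e_1,\qquad\mathcal L(x_1^2)=6x_1^2+O(x_1^3).\tag{9}$$
The term $Ax_1^4\ell$ contributes $O(x_1^4)$ to $w$, $Zw$ and $\mathcal Lw$.

*The zone $|x_1|\le|x|^2$.* Here $|z|\ge c|x|$, so $|y|\ge c/|x_1|$ and $w_j=O(x_1^{2N})$. The derivatives of $w_j$ of order at most two are bounded by $C|x_1|^{-4s-2}w_j$. For $N\ge2s+3$ they are all $O(x_1^4)$. The term $x_1^2$ thus dominates in $w$, $Zw$ and $\mathcal Lw$.

*The zone $|x|^2\le|x_1|$.* By the choice of $p$, the functions $y-y^0$ and $|x|^{2p}x_1^{-2s}$ are $O(x_1)$ together with their derivatives up to order two. The derivatives of $\log\Phi_j$ of order $l\ge1$ are $O((1+|y|)^{-l})$. Hence (5) gives, uniformly in $y$,
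$$\tilde\Phi_j=\Phi_j\,(1+O(x_1)),\qquad Z\log\tilde\Phi_j=-\gamma_j+O(x_1),\qquad Z_i^2\log\tilde\Phi_j=O(1).$$
It follows that
$$\begin{aligned}Z(Aw_j)&=NL\,Aw_j\big(\gamma_j-\eta e_1+O(x_1)\big),\\ \mathcal L(Aw_j)&=(NL)^2Aw_j\big(|\gamma_j-\eta e_1|^2+O(1/N)+O(x_1)\big),\end{aligned}\tag{10}$$
where the constant in $O(1/N)$ does not depend on $\omega$. By F2 and F3,
$$w_2\le(2/3)^{NL}w_1\ \text{ if }Q\le1,\qquad w_1\le(2/3)^{NL}w_2\ \text{ if }|y|\ge R.\tag{11}$$

By F1, F3 and (6), $|\gamma_1-\eta e_1|$ has a positive lower bound on $\{|y|\le R\}$, and $|\gamma_2-\eta e_1|$ has one on $\{Q\ge1\}$. Also $\gamma_j^\top(\gamma_j-\eta e_1)$ has one on $\mathcal M$. Fix $N$ so large that the errors $O(1/N)$ and $O((2/3)^{NL})$ are small compared with these bounds and with the margins in F3. Then (10) and (11) give $\mathcal L(Aw_1+Aw_2)\ge cA(w_1+w_2)$ near the origin. Together with (9), this proves the inequalities in L1.

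Near the origin, the region $|y|\le R$ lies in the second zone. There, for fixed $\lambda$,
$$|x|\asymp|x_1|,\qquad w\asymp x_1^{-2N},\qquad dx\asymp|x_1|^{\operatorname{tr}W}dx_1\,dy.\tag{12}$$
Since $2N>\operatorname{tr}W+1$, the integrals in L1 diverge.

We turn to L2. Write $f=\sum v_iZ_i$, so that $v=A^MZw+O(|x||Zw|)$. In a sufficiently small neighborhood of the origin, (9)–(11) yield:

(a) $v^\top Zw\ge c|Zw|^2$;

(b) $v_1>0$ and $|\bar v|\le v_1$ when $|y|\ge R$;

(c) $|Zw|\ge cw$ when $Q\le1$, and $\gamma_1^\top v\ge c|v|>0$ when $Q=1$.

*Stability.* The points of $\Sigma$ near the origin are equilibria, so let $x(0)\notin\Sigma$ and put $\xi=|x(0)|^{1/k}$. While $|y|\ge R$, property (b) shows that $|x_1|$ increases and $|dz^0/dx_1|\le C|x_1|^{k-1}$. Thus
$$|z^0|\le C(\xi^k+|x_1|^k).$$
If $|x_1|$ reaches $\xi$ during this phase, then $|y|\le C\xi^{-d}$ at that moment, and the rest of the phase takes place in the second zone. In that zone, (5) and (b) imply
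$$\frac{d\log|y|}{d\log|x_1|}\le-(k-1)\qquad\text{when }|y|\ge R.\tag{13}$$
Since $k-1>2d$, the phase ends before $|x|$ exceeds $C\xi^{1/2}$. By (13), the solution then remains in $\{|y|\le R\}$. There $w$ is nondecreasing by (a), and (12) bounds $|x|$. Hence $|x(t)|\le C|x(0)|^{1/(2k)}$. In particular, for small $x(0)$ the solution never leaves the neighborhood where the estimates hold.

*Rate.* Let
$$\mathcal T=\{x\notin\Sigma: |x|<\delta,\ Q(y)<1\},$$
with $\delta$ small. By stability, (5) and (c), solutions starting in $\mathcal T$ keep $Q<1$. Along them $\dot w\ge c\mu w^2$. By (12), this gives $\dot w\ge cw^{1-\vartheta}$ for some $\vartheta>0$. Hence $|x(t)|=O(t^{-1/(2N\vartheta)})$.

*The remaining solutions.* A solution off $\Sigma$ that tends to the origin cannot remain in $\{|y|\ge R\}$, where $|x_1|$ increases. If it misses $\mathcal T$, it eventually stays in
$$\mathcal S=\{x\notin\Sigma:|x|<\delta,\ y\in\mathcal M\}.$$
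Consider $\hat f=x_1^{2N}f$, which has the same orbits. Since $2N=\eta NL$, formulas (8), (10) and (12) give on $\mathcal S$
$$\operatorname{div}\hat f=\lambda(NL)^2A^{M+1}\sum_jx_1^{2N}w_j\Big(\gamma_j^\top(\gamma_j-\eta e_1)+O(1/N)\Big)+O(x_1)\ge c.$$
Also $|\hat fx_1|\le C|x_1|$ there, so orbits of $\hat f$ that stay in $\mathcal S$ exist for all positive times. Their initial points form a forward invariant set of finite volume on which volume is uniformly expanded. This set and its preimages under the flow are null. ∎

### 4.3. The global design

We construct a field $f$ to which L2 applies and such that
$$\operatorname{div}f>0\ \text{ off }\Sigma,\qquad\int_{|x|>\varepsilon}|f|\,dx<\infty\quad\text{for all }\varepsilon>0.\tag{14}$$
In the analytic case we use Whitney's theorem [15]: given a smooth function on $\mathbb R^n$, an integer $l$ and a positive continuous function $\varepsilon(x)$, there is a real-analytic function whose derivatives of order at most $l$ differ from those of the given function by less than $\varepsilon(x)$.

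**Step 1: a radial field.** For $x\ne0$ put
$$F=-x_1^q\,\frac{\varph(|x|)}{|x|^{q+n}}\,x,\qquad\text{so that}\qquad\operatorname{div}F=x_1^q\,\pi(x),\quad\pi=-\frac{\varphi'(|x|)}{|x|^{q+n-1}}.$$
Choose a smooth $\varphi$ with $\varphi'<0$ that decays so fast, with its derivatives up to order $r$, that $|S\mathcal PF|=O(|x|^{-n-1})$ at infinity. In the polynomial case take $\varphi(\rho)=\rho^{q+n-2j_0}$ with $j_0$ a large integer.

**Step 2: choice of $\omega$.** The map $G=x_1^{-2}Zw$ is regular off the origin. It has the form $G=2e_1+\lambda G_0$, with $G_0=0$ on $\Sigma\setminus\{0\}$. We have $f_0=x_1^3A^{M-1}\Gamma$, where
$$\Gamma=A\Big(G_1V+x_1^{k-1}\sum_{i\ge2}G_iY_i\Big)$$
is also regular off the origin. Since $\Gamma x_1=AG_1$,
$$\operatorname{div}f_0=x_1^2A^{M-2}\big(3A^2G_1+x_1\Upsilon\big),\qquad\Upsilon=A\operatorname{div}\Gamma+(M-1)\,\Gamma A.\tag{15}$$

Choose $\omega$ so that $G_0$, $\Upsilon$, $A/\pi$ and $|x|^{n+1}f_0$ are bounded on $\{|x|\ge1\}$, uniformly in $\lambda$ and $\ell$. Each of these is a polynomial without constant term in $\omega$ and its derivatives up to order two, with coefficients already fixed. In the polynomial case, $\omega=(1+|x|^2)^{-j}$ with $j$ large will do. In the analytic case, construct a sufficiently small positive smooth function by a partition of unity and apply Whitney's theorem.

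This fixes the ball $\mathcal B$ of L1. We take it small enough that $a\ne0$ on it. Let $\mathcal B'$ be the concentric ball of half the radius.

**Step 3: choice of $\lambda$ and $\ell$.** Take $\lambda$ so small that $G_1\ge1$ outside $\mathcal B'$ for all admissible $\ell$. Then
$$\mathcal Z=\{x\ne0:G(x)=0\}\subset\mathcal B'\setminus\Sigma.$$
On $\mathcal B\setminus\Sigma$ the fields $Z_i$ are independent, so $G$ is a submersion with respect to the coefficients of $\ell$. By Sard's theorem we can choose $\ell$ so that $\mathcal Z$ is a submanifold of codimension $m\ge2$. Consequently the open sets
$$U_\pm=\{\pm x_1>0\}\setminus\mathcal Z$$
are connected.

Outside $\mathcal B'$, expression (15) can be negative only where $A^2\le C|x_1|$. Since $M-2=1+2(q-3)$, we obtain
$$\operatorname{div}f_0\ge-CAx_1^q\ge-C'\pi x_1^q\qquad\text{outside }\mathcal B'.\tag{16}$$

**Step 4: a smooth correction.** Let $\chi$ be a smooth cutoff that vanishes near $\overline{\mathcal B'}$ and equals $1$ outside $\mathcal B$. Put $h=\operatorname{div}(f_0+\Lambda\chi F)$. By (16), for a large constant $\Lambda$ we have $h\ge\pi x_1^q$ outside $\mathcal B$. Inside $\mathcal B$, L1 gives
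$$h\ge cx_1^2-Cx_1^q\mathbf 1_{\operatorname{supp}\chi}.$$
Since $q>2$, we have $h\ge c'x_1^q$ in $\mathcal B\setminus\Sigma$ outside a compact set $\mathcal K\subset U_+\cup U_-$. Moreover $\int_{U_\pm}h=+\infty$ by L1.

In each of $U_\pm$, choose a compactly supported smooth function $0\le\chi'\le1$ that equals $1$ on $\mathcal K\cap U_\pm$ and satisfies $\int\chi'h>0$. Choose also a compactly supported smooth $b\ge0$, positive on $\operatorname{supp}\chi'$, with $\int b=\int\chi'h$. On a connected open set, a compactly supported smooth function of integral zero is the divergence of a compactly supported smooth field. We thus get $F_2$, compactly supported in $U_+\cup U_-$, with $\operatorname{div}F_2=b-\chi'h$.

The field $F_1=\Lambda\chi F+F_2$ vanishes near $\mathcal Z\cup\{0\}$, and
$$\operatorname{div}(f_0+F_1)=(1-\chi')h+b\ge x_1^q\,\pi_1(x).\tag{17}$$
Here $\pi_1$ is continuous and positive on $\mathbb R^n$, and equals $\pi$ near infinity.

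**Step 5: a regular correction.** For a large integer $j$, the function
$$\Theta=|x|^2(D_1D_2)^j|G|^2$$
is regular on $\mathbb R^n$. Its zero set is $\mathcal Z\cup\{0\}$. It is at least $1$ near infinity and is $O(|x|\min\{1,|G|\})$ near the origin. We may therefore write
$$F_1=x_1^q\,\Theta^r\operatorname{col}(x_1\zeta_1,\zeta_2,\dots,\zeta_n),\tag{18}$$
with $\zeta_i$ smooth on $\mathbb R^n$.

Let $\tilde F$ be obtained from (18) by replacing each $\zeta_i$ with a regular function $\tilde\zeta_i$. Both $x_1^{-q}\operatorname{div}(\tilde F-F_1)$ and $S\mathcal P(\tilde F-F_1)$ are linear differential expressions in $\tilde\zeta-\zeta$, of order at most $r$, with regular coefficients. We claim that $\tilde\zeta$ can be chosen so that
$$|\operatorname{div}(\tilde F-F_1)|\le\tfrac12x_1^q\pi_1,\qquad|S\mathcal P(\tilde F-F_1)|\le(1+|x|)^{-n-1}.\tag{19}$$

In the analytic case this is Whitney's theorem. In the polynomial case it suffices to approximate $\zeta_i$ and its derivatives up to order $r$ within $\varepsilon(1+|x|^2)^{-l}$, for arbitrary $\varepsilon>0$ and $l\in\mathbb N$.

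Near infinity $\zeta_i=E_i/\Xi$, where $E_i$ is a polynomial and $\Xi=|x|^{2j_0}\Theta^r$. The function $\Xi$ is nonnegative everywhere and at least $1$ near infinity. Hence
$$\hat\zeta_i=\frac{E_i}{\Xi+(1+|x|^2)^{-l'}}$$
is regular. For large $l'$, the function $(1+|x|^2)^l(\zeta_i-\hat\zeta_i)$ and its derivatives up to order $r$ decay like any prescribed power of $|x|$. Under stereographic projection it therefore extends to a $C^r$ function on the sphere $S^n$.

Approximate this extension in $C^r$ by a polynomial, using the Weierstrass theorem. The pullback of the polynomial to $\mathbb R^n$ is regular, and the inverse stereographic projection has bounded derivatives. Dividing the pullback by $(1+|x|^2)^l$ and adding $\hat\zeta_i$ proves the claim.

Finally, set
$$f=f_0+S\mathcal P\tilde F=S\,(u_0+\mathcal P\tilde F).$$
Lemma 3, (17) and (19) give $\operatorname{div}f\ge\frac12x_1^q\pi_1$. Steps 1 and 2, together with (19), give the integrability in (14).

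Since $\mathcal P$ has order at most $r-1$, we have $\mathcal P\tilde F=O(|x_1|^{q-r+1}\Theta)$ near the origin. Passing to the frame $Z_i$ costs at most a factor $C|x_1|^{-k}$. The coefficients of $g=S\mathcal P\tilde F$ in that frame are thus $O(x_1^2\Theta)$. As $Zw=x_1^2G$, condition (8) holds.

### 4.4. Proof of Proposition 1

Define
$$u=\mu\,(u_0+\mathcal P\tilde F),$$
where $\mu$ clears the denominators. In the analytic case $\mu$ is a power of $D_1D_2$. In the polynomial case it is such a power times a positive polynomial. Then $u$ is real-analytic, respectively polynomial, on $\mathbb R^n$. The closed loop is $\dot x=\mu f$, and L2 gives P1.

It remains to show that almost every solution tends to the origin. We adapt the argument of [10]. Let $\phi_t$ be the local flow of $f$ on $\mathbb R^n\setminus\{0\}$, defined for $-T_-(x)<t<T_+(x)$. For measurable $\psi\ge0$, a change of variables and Liouville's formula give
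$$\begin{aligned}\int\operatorname{div}f(x)\int_0^{T_+(x)}\psi(\phi_tx)\,dt\,dx&=\int\psi(x)\int_0^{T_-(x)}\operatorname{div}f(\phi_{-t}x)\,e^{-\int_0^t\operatorname{div}f(\phi_{-\tau}x)\,d\tau}dt\,dx\\&\le\int\psi(x)\,dx.\end{aligned}$$

Apply this with $\psi=|f|\mathbf 1_{\{|x|>1/j\}}+\mathbf 1_{\{|x|<j\}}$ for $j=1,2,\dots$. By (14), almost every forward orbit has finite length outside each ball centered at the origin, and spends finite time in each bounded set. The first property implies that the orbit has a limit in $\mathbb R^n$. A nonzero limit would force $T_+=\infty$, contradicting the second property. Hence almost every orbit of $f$ tends to the origin.

The closed loop has the same orbits off the origin, which is one of its equilibria. So almost every closed-loop solution exists for all $t\ge0$ and tends to zero. By L2, almost every solution meets the open set $\mathcal T$.

Let $\mathcal I$ be the set of initial conditions whose solutions do not meet $\mathcal T$. It is null, and it is closed by continuity of the flow. Outside $\mathcal I$, L2 gives the algebraic rate. Taking $\theta$ to be the smaller of the two exponents obtained completes the proof. ∎

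## 5. Concluding remarks

The polynomial, almost globally convergent regulator found in [1] for the nonholonomic integrator has a counterpart for every completely nonholonomic polynomial model. Analytic models with bounded degree of nonholonomy admit an analytic one. In both cases the target point is Lyapunov stable, the inadmissible initial conditions form a closed null set, and convergence is algebraic.

Proposition 1 is an existence result. We have not optimized the degree of the feedback or the exponent $\theta$, and we make no claim about practical transient performance. The least degree and the best exponent remain to be determined, even for chained systems.

## Appendix A. Proof of Lemma 1

Take $x_\star=0$. We may assume $u(0)=0$, since otherwise no solution tends to the origin. The linearization $S(0)Du(0)$ has rank at most $m<n$.

Split $x=(x_s,x_c)$ according to the eigenvalues with negative and nonnegative real part, and let $A_c$ be the second block. The local stable manifold is a smooth graph $x_c=h(x_s)$ of dimension at most $m$, with $h(0)=0$ and $Dh(0)=0$. By its invariance, $\zeta=x_c-h(x_s)$ satisfies
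$$\dot\zeta=(A_c+O(|x|))\zeta.$$
Also $\|e^{-A_c\tau}\|\le C(1+\tau)^{n-1}$ for $\tau\ge0$.

Suppose $|x(t)|=O(t^{-\gamma})$ with $\gamma>n$. Variation of constants from infinity gives, for large $t$,
$$|\zeta(t)|\le C\int_t^\infty\tau^{n-1-\gamma}|\zeta(\tau)|\,d\tau.$$
Taking the supremum over $t\ge T$, with $T$ large, shows that $\zeta$ vanishes there. Thus $x(0)$ lies in a countable union of preimages of the local stable manifold under the flow, which is a null set. ∎

## Appendix B. Proof of Lemma 2

Put $Y_1=X_1/a$. For inputs $b_1\equiv1,b_2,\dots,b_m$ on $[0,T]$ and a word $I=(i_1,\dots,i_l)$, define
$$\sigma_I(t)=\int_{0<t_1<\dots<t_l<t}b_{i_1}(t_1)\cdots b_{i_l}(t_l)\,dt_1\cdots dt_l,\qquad\sigma_\emptyset=1.$$
We first find polynomial inputs for which the functions $\sigma_I$, $|I|<r$, are linearly independent.

Let $\mathcal A$ be the free associative algebra on $\xi_1,\dots,\xi_m$, modulo words of length at least $r$. The curve $\sigma=\sum_I\sigma_I\xi_I$ solves $\dot\sigma=\sigma\sum_ib_i\xi_i$. Among all $T$ and all piecewise constant inputs, choose one that maximizes the dimension of $E=\operatorname{span}\sigma([0,T])$.

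Extending the inputs cannot enlarge $E$. Hence $E$ contains every product $\sigma(T)e^{t_1\alpha_1}\cdots e^{t_l\alpha_l}$ with $t_i\ge0$ and $\alpha_i\in\xi_1+\operatorname{span}(\xi_2,\dots,\xi_m)$. Differentiating at $t_i=0$ gives $\sigma(T)\alpha_1\cdots\alpha_l\in E$. The products $\alpha_1\cdots\alpha_l$, $l\ge0$, span $\mathcal A$, and $\sigma(T)$ is invertible. So $E=\mathcal A$, which is the required independence. It persists under $L^1$-small perturbations, so the inputs can be taken polynomial.

Now put $c_i(x_1)=b_i(x_1/\varepsilon)$, and let $\Pi_t$ be the flow of the time-varying field $\sum_jb_j(t/\varepsilon)Y_j$. On $\Sigma$ this flow coincides with that of $V$. For $i\ge2$ the field $Y_i$ is tangent to the level sets of $x_1$, so $\beta_i(t,0)=(\Pi_t^*Y_i)(0)$. Iterating the identity
$$\frac d{dt}\Pi_t^*Y=\sum_jb_j(t/\varepsilon)\,\Pi_t^*[Y_j,Y]$$
gives, uniformly for $t\in[0,T]$,
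$$\beta_i(\varepsilon t,0)=\sum_{|I|<r}\varepsilon^{|I|}\sigma_I(t)\,(\operatorname{ad}_{Y_{i_1}}\cdots\operatorname{ad}_{Y_{i_l}}Y_i)(0)+O(\varepsilon^r).$$

By the independence of the $\sigma_I$, each bracket on the right equals, up to $O(\varepsilon)$, a linear combination of values of $\beta_i(\cdot,0)$. These brackets span $\ker dx_1$ by Assumption 1, because $Y_1,\dots,Y_m$ is a local frame of the same distribution. For small $\varepsilon$, the values of the $\beta_i(\cdot,0)$ on $[0,\varepsilon T]$ therefore span $\mathbb R^{n-1}$. These functions are analytic on that interval, so their Taylor coefficients at zero span it too. ∎
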